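# Minimax Estimation and Inference for Inhomogeneous Spatial Point Patterns Without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard inference for the log-linear intensity of a spatial point process requires the dependence to decay quickly. We ask what can be learned without this requirement, assuming second-order reweighted stationarity. The pair correlation function may differ from one by an integrable term plus an arbitrary term of spectral mass $\epsilon^2$. For every map of $p$ bounded, non-collinear covariates on a growing region $D$, we find the asymptotic minimax risk under truncated squared error, including its constant, provided that $\epsilon=o\{(\log|D|)^{-2p}\}$. For categorical covariates we also find the best rate attainable simultaneously for all processes in a class that contains every log Gaussian Cox process with a spectral density. The rate is governed by a Fourier $L^1$ norm of the covariate map. For general covariates it is attained within this class whenever correlations decay at some polynomial rate, and it cannot be improved by a power of $|D|$. Finally, a sum over events with diffuse weights is asymptotically normal for all thinned, tail-trivial stationary processes in the class if and only if the Fourier transforms of the weights are bounded. A block estimator of its variance is then consistent.

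KEY WORDS: Inhomogeneous Spatial Point Process, Long-Range Dependence, Minimax Risk.

## 1 Introduction

Trees may be concentrated in part of a forest because the habitat suits them, or because their ancestors happened to grow there. To separate these explanations, one usually models the intensity of the point process $N$ on a region $D$ as

$$\lambda(s;\beta)=\exp\{\beta'Z(s)\},\qquad Z=(1,Z_1,\ldots,Z_p)',\tag{1}$$

and treats the clustering as a nuisance. The coefficients are commonly estimated by maximizing the Poisson likelihood.

Waagepetersen (2007) obtained standard errors for this estimator from a parametric cluster model. Guan and Loh (2007) objected that unmeasured environmental factors and many generations of seed dispersal make such a model doubtful. They replaced it by second-order reweighted stationarity (SORWS; Baddeley *et al.*, 2000), a polynomial mixing rate and integrable cumulants. Similar conditions underlie the limit theorems of Waagepetersen and Guan (2009) and Biscio and Waagepetersen (2019), the weighted estimator of Guan and Shen (2010), and the quasi-likelihood of Guan *et al.* (2015), which is optimal among first-order estimating functions.

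The mechanisms that cast doubt on a cluster model also cast doubt on a mixing rate, since they can act over distances comparable with the plot. We therefore ask how accurately a covariate effect can be estimated when the range of the clustering is unrestricted.

The answer is given by a norm $W_\epsilon$ on functions on $D$. When the long-range component $\epsilon$ is small, two intensities can be told apart precisely when their log ratio is large in this norm (Theorem 1). The norm also determines the minimax error in (1), and a quadratic version gives the exact constant (Theorem 2). This holds for all bounded, non-collinear covariates if $\epsilon$ is logarithmically small. Theorem 3 gives the corresponding rates for a fixed process, and Theorem 4 identifies the weighted sums that remain asymptotically normal without a mixing rate.

For a known signal in additive noise of bounded power, the role of the Fourier $L^1$ norm is classical in the theory of minimax matched filters (Zetterberg, 1962; Kassam and Poor, 1985), and we borrow that duality. In (1), however, the noise multiplies the signal and logarithms cannot be taken. The optimal weights oscillate, so the estimating equations are not monotone and their slopes are themselves random. We deal with this by using the fact that $W_\epsilon$ is essentially an algebra norm.

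Theorem 4 adapts the method of Bolthausen (1982). Related limit theorems assume a summability condition (Dedecker, 1998; Klicnarová *et al.*, 2016) or a linear field (Lahiri and Robinson, 2016). Peligrad and Wu (2010) need no rate, for Fourier transforms of time series at almost every frequency.

Section 2 introduces the norm, Section 3 gives the estimators and their properties, and Section 4 treats three types of covariate map.

## 2 Notation and Preliminary Results

Let $D\subset\mathbb R^2$ be a bounded Borel set with area $|D|\ge3$. Functions on $D$ are extended by zero and identified if they agree almost everywhere. For a finite complex measure $\mu$, let $\|\mu\|$ be its total variation and $\hat\mu(s)=\int e^{i\omega's}\mu(d\omega)$. The transform $\hat a$ of a function is defined likewise. In (1) we write $Z_0=1$ and assume

$$\beta\in\Theta=[-K,K]^{p+1},\qquad |Z_j|\le1,\qquad |D|^{-1}\int_D ZZ'\ge\kappa I,\quad\kappa>0.\tag{2}$$

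The process is SORWS if its second-order intensity is $\lambda(s)\lambda(t)g(s-t)$ for some pair correlation function $g$. For $M>0$ and $0<\epsilon\le1$, let $\mathcal G(M,\epsilon)$ consist of all SORWS processes with

$$g-1=g_1+\hat\nu,\qquad\int|g_1|\le M,\qquad\|\nu\|\le\epsilon^2.\tag{3}$$

The term $\hat\nu$ need not decay, and higher moments need not exist. The conditions of Guan and Loh (2007) correspond to $\nu=0$.

We call $g$ *regular* if for every $\epsilon$ it satisfies (3) with some $M$. This holds if $g-1$ is integrable. By Fejér approximation, it also holds if $g-1$ is the transform of an integrable function. It thus covers every log Gaussian Cox process (LGCP) with a spectral density, however strong or persistent its clustering.

Below, $C$ and $c$ are positive constants that depend on $p,K,\kappa,M$ unless stated otherwise. For a real weight $a\in L^2(D)$, put $R(a)=\sum_{x\in N}a(x)/\lambda(x)-\int a$. Campbell's theorem gives $ER(a)=0$ and

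$$ER(a)^2\le\mathcal E_\lambda(a):=\int a^2(1/\lambda+M)+\epsilon^2\|\hat a\|_\infty^2.\tag{4}$$

Call $a$ *$\epsilon$-flat* if $\|a\|_2\le1$ and $\|\hat a\|_\infty\le1/\epsilon$. For real $u$, define

$$W_\epsilon(u)=\inf\{\|u_1\|_2+\|\mu\|/\epsilon:\ u=u_1+\hat\mu\text{ on }D\}=\max\Big\{\int au:\ a\text{ is }\epsilon\text{-flat}\Big\}.\tag{5}$$

The second equality is the Hahn–Banach theorem, since the $\epsilon$-flat weights form the dual unit ball. We may always take $\hat\mu$ real. We write $W=W_1$.

**Theorem 1.** *Let $\lambda_0,\lambda_1$ be any intensities with $|\log\lambda_i|\le K$, and let $u=\log(\lambda_1/\lambda_0)$. Let $e^*$ be the infimum, over tests between them, of the sum of the two error probabilities, each maximized over $\mathcal G(M,\epsilon)$. Then*

$$\max\{1-CW_\epsilon(u),\ \epsilon^2/2\}\le e^*\le C\{W_\epsilon(u)^{-2}+\epsilon^2\}.$$

*Proof.* See Appendix A. □

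## 3 Estimation With Flat Weights

### 3.1 The Proposed Method

For a trial value $b\in\Theta$, consider the unbiased estimating function

$$T(b;a)=\sum_{x\in N}\frac{a(x)}{\lambda(x;b)}-\int a=R(av)+\int a(v-1),\qquad v=e^{(\beta-b)'Z}.\tag{6}$$

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Thus a finite-dimensional space $\mathcal V$ of bounded functions has a basis $(f_i)$ and $\epsilon$-flat weights $(a_i)$ with $W_\epsilon(f_i)=1$ and $\int a_if_k=1\{i=k\}$. Define $Q_{\mathcal V}(b)=\sum_i|T(b;a_i)|$, and put $\zeta=\epsilon+|D|^{-1/2}$.

*Step 1.* Choose $\mathcal V\ni1$ so that every $v$ in (6) is uniformly within $|D|^{-1/2}$ of a member of $\mathcal V$. Let $J=\dim\mathcal V$, and let $\tilde\beta$ minimize $Q_{\mathcal V}$ over $\Theta$. For categorical covariates, $J$ can be the number of values of $Z$. In every case, Taylor polynomials in $Z$ give $J\le C(\log|D|)^p$.

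*Step 2.* Let $\mathcal Z$ be the span of $Z_0,\ldots,Z_p$. Let $\hat\beta$ minimize $Q_{\mathcal Z}(b)$ over $b\in\Theta$ subject to $W_\epsilon\{(b-\tilde\beta)'Z\}\le J\zeta^{-1/2}$.

*Step 3.* Fix a coordinate $j$, and let $a^b$ attain

$$V_b=\min\Big\{\mathcal E_{\lambda(\cdot;b)}(a):\ \int aZ_i=1\{i=j\},\ 0\le i\le p\Big\}.\tag{7}$$

Take a finite Lipschitz partition of unity $(\varphi_b)$ on $\Theta$, with $\varphi_b$ supported within distance $\delta$ of $b$. Set

$$\check\beta_j=\hat\beta_j+\sum_b\varphi_b(\hat\beta)T(\hat\beta;a^b).$$

### 3.2 Optimality

Let $\rho_\epsilon=\sup\{t_j:W_\epsilon(t'Z)\le1\}$. By duality, $c\rho_\epsilon^2\le V_\beta\le C\rho_\epsilon^2$.

**Theorem 2.** *Assume (1) and (2).*

*(a) Let $0<\eta<1/3$, and allow $c,C$ to depend on $\eta$. If $J^2\zeta\le c$, then for all $\beta\in\Theta$ and $N\in\mathcal G(M,\epsilon)$,*

$$P[W_\epsilon\{(\hat\beta-\beta)'Z\}\le C]\ge1-\eta.$$

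*On this event $|\hat\beta_j-\beta_j|\le C\rho_\epsilon$. Conversely, every estimator of $\beta_j$ errs by at least $c\rho_\epsilon$ with probability at least $1/3$ for some such $\beta$ and $N$.*

*(b) Let $D$, $Z$ and $\epsilon$ vary along a sequence with $J^2\zeta\to0$. Then*

$$\lim_{L\to\infty}\ \liminf\ \inf_{\hat\psi}\ \sup_{\beta\in\Theta,\,N\in\mathcal G(M,\epsilon)}E\min\{(\hat\psi-\beta_j)^2/V_\beta,\ L\}=1,$$

*where the infimum is over all estimators. If $\delta\to0$ slowly enough, the supremum for $\hat\psi=\check\beta_j$ is at most $1+o(1)$ for every $L$.*

*Proof.* See Appendix B. □

If $\epsilon^2|D|\to0$, the last term of (4) is negligible and the optimal weights are asymptotically combinations of $\lambda Z_i/(1+M\lambda)$. This is the form used by Guan and Shen (2010). For larger $\epsilon$, (7) also penalizes the highest peak in the spectrum of the weight.

We now fix $g$ and let the region grow. Suppose that $D_n\subset[-n,n]^2$, that $|D_n|/n^2$ is bounded away from zero, and that (2) holds uniformly. The covariates may depend on $n$. Let $\rho(n)$ be the value of $\rho_1$ for $D_n$. We say that $g$ *decays polynomially* if $g(h)-1=O(|h|^{-\gamma})$ at infinity for some $\gamma>0$.

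**Theorem 3.** *(a) If $Z$ takes a bounded number of values, there is one sequence of estimators that satisfies*

$$W\{(\hat\beta-\beta)'Z\}=O_P(1),\quad\text{and hence}\quad\hat\beta_j-\beta_j=O_P\{\rho(n)\},\tag{8}$$

*for every $\beta$ and every regular $g$. For arbitrary covariates, there is one that satisfies (8) for every regular $g$ that decays polynomially.*

*(b) For arbitrary covariates, suppose that $r_n>0$ and $\liminf r_n/\rho(n)=0$. Then there is an LGCP with regular $g$ under which every sequence of estimators of $\beta_j$ fails to have error $O_P(r_n)$ at almost every $\beta$. If $r_n\le\rho(n)n^{-\gamma}$ for some $\gamma>0$, then $g$ can be chosen to decay polynomially.*

*Proof.* See Appendix C. □

Some bound on $\epsilon$ is necessary in Theorem 2, because the pattern can be empty with probability $\epsilon^2/(1+\epsilon^2)$. For general covariates, we do not know whether the logarithmic restriction in Theorem 2, or the polynomial decay in Theorem 3(a), can be removed.

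### 3.3 Normality and Variance Estimation

Suppose now that $N$ retains the events of a stationary process $\Phi$, of intensity $\bar\lambda$, independently with probabilities $\lambda(s)/\bar\lambda$. We say that $\Phi$ has a *trivial tail* if its probability space carries a measurable, measure-preserving flow $(\theta_s)$ and $\sigma$-fields $\mathcal F(A)$, increasing in $A$, such that:

- $\Phi\circ\theta_s=\Phi-s$ and $\theta_s^{-1}\mathcal F(A)=\mathcal F(A+s)$;
- the fields $\mathcal F(|s|<m)$, $m\ge1$, together generate all events;
- $\bigcap_m\mathcal F(|s|>m)$ is trivial.

This holds if $\Phi$ is strongly mixing, at any rate, between each disc and the exterior of a growing disc. By Kolmogorov's zero-one law it also holds for equivariant functions of Poisson or white noise, including every LGCP with a spectral density.

We call weights $a_n$ on $D_n$ *diffuse* if

$$\sup_n\|a_n\|_2<\infty,\qquad\|a_n\|_\infty\to0,\qquad\lim_{h\to0}\sup_n\|a_n(\cdot+h)-a_n\|_2=0.\tag{9}$$

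To estimate $B_n=\operatorname{Var}R(a_n)$, take a block length $l=l_n$ and define, for a signed measure $\Gamma$,

$$\mathcal B(\Gamma)=l^{-2}\int\Gamma(y+[0,l]^2)^2dy,\qquad\hat B_n=\mathcal B\{a_n(dN/\lambda-ds)\}.$$

This is the variance of a bootstrap that attaches random signs to the blocks of a randomly shifted grid.

**Theorem 4.** *Let the weights be diffuse.*

*(a) Suppose that $\sup_n\|\hat a_n\|_\infty<\infty$. Then for every $\Phi$ with a trivial tail and regular $g$, and every $t$,*

$$Ee^{itR(a_n)}-e^{-t^2B_n/2}\to0.$$

*If also $l\to\infty$ and $l^2\|a_n\|_\infty\to0$, then $\hat B_n-B_n\to0$ in probability.*

*(b) Suppose that $\sup_n\|\hat a_n\|_\infty=\infty$. Then there is a Cox process $\Phi$ with a trivial tail and regular $g$ for which a subsequence of $R(a_n)/B_n^{1/2}$ converges in law to $\sqrt2\cos U$, with $U$ uniform on $[0,2\pi]$.*

*Proof.* See Appendix D. □

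The normalized Poisson score has intercept weight $\lambda/|D_n|^{1/2}$, whose transform is unbounded. The proof of (b) uses only the first condition in (9). Hence that score is not asymptotically normal throughout this class.

For the next result, let $w_n=\min\{W(t'Z):t_0=0,\ |t|=1\}$.

**Corollary 1.** *Assume all the conditions of Theorem 4(a), with $\int a_nZ_i=1\{i=j\}/r_n$ and $\liminf B_n>0$. Suppose that $l=o(w_n)$ and $W(Z_iZ_k)=o(w_n^2)$ for $i,k\ge1$. Let $\hat\beta$ be consistent and satisfy (8), and compute $\hat B_n$ with $\lambda(\cdot;\hat\beta)$. Then*

$$\frac{\hat\beta_j+r_nT(\hat\beta;a_n)-\beta_j}{r_n\hat B_n^{1/2}}\xrightarrow{d}N(0,1).$$

*Proof.* See Appendix D. □

When Theorem 3(a) applies, it supplies $\hat\beta$. The slopes are consistent because $w_n\to\infty$. The intercept becomes consistent, by (4), once it is refitted so that $T(\hat\beta;1_{D_n})=0$.

## 4 An Application

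Let $D_n=[0,n]^2$ and let there be a single covariate $z$. The rate $\rho(n)$ for its coefficient is at least $1/W(z)$, and it has exactly that order when $W(z)\to\infty$.

**Proposition 1.** *(a) If $z(s)=f(s/n)$ with $f$ infinitely differentiable, then $W(z)=O(1)$.*

*(b) If $f$ is instead a fractional Brownian surface of index $H\in(0,1)$, scaled to be bounded by one on the unit square, then $W(z)/n^{1-H}$ and its reciprocal are bounded in probability.*

*(c) Let $z$ take independent, identically distributed, nondegenerate, centered values in $[-1,1]$ on unit pixels. Then almost surely $W(z)\asymp n$, and there are diffuse weights with bounded transforms, $\int a_n=0$ and $\int a_nz\asymp n$.*

*Proof.* See Appendix E. □

Weak dependence gives the rate $|D_n|^{-1/2}$ in all three cases. Without it, no rate can be guaranteed for a smooth trend, whereas the effect of a rough map is estimable at the classical rate. This suggests that in the rain forest example of Guan and Loh (2007), a slowly varying covariate such as elevation relies more on the mixing assumption than a rougher one such as gradient.

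In case (c), $W(z^2)\le n$, and $B_n\ge\int a_n^2/\lambda$ is bounded below for Cox processes. Corollary 1 then gives asymptotically exact intervals of length $O_P(|D_n|^{-1/2})$.

## Appendix A: Proof of Theorem 1

Write $\|f\|_*=\max\{\|f\|_\infty,\epsilon W_\epsilon(f)\}$, so that $\|1\|_*=1$.

**Lemma 1.** *(i) If $a$ is $\epsilon$-flat, then $\|af\|_2\le\|f\|_\infty$ and $\|\widehat{af}\|_\infty\le W_\epsilon(f)$. Consequently $W_\epsilon(fh)\le\|f\|_*W_\epsilon(h)$ and $\|fh\|_*\le\|f\|_*\|h\|_*$.*

*(ii) If $\|u\|_\infty\le C$ and $\epsilon W_\epsilon(e^u-1)<1/2$, then $W_\epsilon(u)\le C'W_\epsilon(e^u-1)$.*

*Proof.* (i) If $f=f_1+\hat\mu$, then

$$|\widehat{af}(\omega)|\le\|f_1\|_2+\int|\hat a(\omega+\omega')|\,|\mu|(d\omega')\le\|f_1\|_2+\|\mu\|/\epsilon.$$

Thus $af/\|f\|_*$ is $\epsilon$-flat, and (5) gives the rest.

(ii) Write $e^u=1+f_1+\hat\mu$ nearly optimally, so that $\|\mu\|\le1/2$. By its power series, $\log(1+\hat\mu)$ is the transform of a measure of norm at most $2\|\mu\|$. The mean value theorem gives $|u-\log(1+\hat\mu)|\le C'|f_1|$. □

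**Lemma 2.** *Let $D\subset A=[-n,n]^2$ and $\sigma>0$. Suppose that $\log(\lambda_1/\lambda_0)=u_1+\hat\mu$ on $D$, with $\|\mu\|\le1$ and $\lambda_i\le C$. There is a stationary Gaussian field $G$, depending only on $\mu,\sigma,n$, with variance at most $\sigma^2$ and covariance vanishing outside $2A$, such that the LGCPs directed by $G$ with intensities $\lambda_0$ and $\lambda_1$ are within total variation distance $\|\mu\|/\sigma+C\|u_1\|_2$. The bound persists if an independent stationary Gaussian field is added to $G$.*

*Proof.* If $\mu=0$, take $G=0$. Otherwise, $\hat\mu$ has norm $\|\mu\|/\sigma$ in the reproducing kernel space of the covariance with spectral measure $\sigma^2|\mu|/\|\mu\|$. The space of the covariance $|A\cap(A+h)|/|A|$ contains $1_A*1_{2A}/|A|$, which equals one on $A$ and has norm at most 2. Let $G$ have the product of these covariances.

Norms are submultiplicative for product kernels (Aronszajn, 1950). So a shift of $G$ that equals $\hat\mu$ on $D$ has Cameron–Martin norm at most $2\|\mu\|/\sigma$. By Pinsker's inequality, the LGCPs with intensities $\lambda_0$ and $\lambda_0e^{\hat\mu}$ are within distance $\|\mu\|/\sigma$.

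Poisson processes with intensities $\Lambda,\Lambda'$ are within distance $\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2$. Conditioning on the field and using Jensen's inequality, the LGCPs with intensities $\lambda_0e^{\hat\mu}$ and $\lambda_1$ are within distance $C\|u_1\|_2$. □

*Proof of Theorem 1.* Apply Lemma 2 with $\sigma^2=\log(1+\epsilon^2)$. Then $g-1$ is positive definite with $g(0)-1\le\epsilon^2$, so (3) holds. This gives the first lower bound, which is trivial unless $W_\epsilon(u)<1$.

For the second, let $N$ be empty with probability $\epsilon^2/(1+\epsilon^2)$ and otherwise Poisson with intensity $(1+\epsilon^2)\lambda_i$. Then $g=1+\epsilon^2$.

For the upper bound, put $v=e^u$ and $\Delta=W_\epsilon(v-1)$. Lemma 1(ii) gives $\Delta\ge c\min\{W_\epsilon(u),1/\epsilon\}$. Choose an $\epsilon$-flat $a$ with $\int a(v-1)=\Delta$, and consider $\sum a(x)/\lambda_0(x)-\int a$. Under $\lambda_0$ it has mean zero and variance at most $C$. Under $\lambda_1$ it has mean $\Delta$ and, by Lemma 1(i), variance at most $C(1+\epsilon^2\Delta^2)$. Threshold it at $\Delta/2$ and apply Chebyshev's inequality. □

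## Appendix B: Proof of Theorem 2

**Lemma 3.** *Let $N\in\mathcal G(M,\epsilon)$ and $\epsilon\le\epsilon'\le1$. Construct $Q_{\mathcal V}$ from $W_{\epsilon'}$, where $1\in\mathcal V$ and $\dim\mathcal V=J$. There is a variable $Y\ge0$ with $EY\le2J^2$ such that, on $\{\epsilon Y\le1/2\}$,*

$$W_{\epsilon'}(v-1)\le2Q_{\mathcal V}(b)+C(Y+1)$$

*for every $b\in\Theta$ whose ratio $v$ is uniformly within $|D|^{-1/2}$ of $\mathcal V$.*

*Proof.* By (4) and Lemma 1,

$$E|R(a_if)|\le q(f):=C\|f\|_\infty+\epsilon W_{\epsilon'}(f).$$

Let $(h_k)$ be an Auerbach basis of $\mathcal V$ for the norm $q$, and put

$$Y=\sum_{i,k}|R(a_ih_k)|+|D|^{-1/2}\sum_i\sum_{x\in N}|a_i(x)|/\lambda(x).$$

Then $EY\le J^2+J$. If $f\in\mathcal V$ approximates $v$, then (6) gives

$$W_{\epsilon'}(f-1)\le\sum_i\Big|\int a_i(f-1)\Big|\le Q_{\mathcal V}(b)+Y\{q(f)+1\}.$$

Here $q(f)\le C+\epsilon W_{\epsilon'}(f-1)$, and the last term can be absorbed on the left. Finally, $W_{\epsilon'}(v-f)\le\|v-f\|_2\le1$. □

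By (2) and (5),

$$\kappa^{1/2}|t|\le|D|^{-1/2}\|t'Z\|_2\le\zeta W_\epsilon(t'Z).\tag{10}$$

Hence $\|u\|_*\le C\zeta W_\epsilon(u)$ for $u\in\mathcal Z$.

**Lemma 4.** *Let $a$ be $\epsilon$-flat and $1\le r\le1/\zeta$. There is $Y_a\ge0$ with $EY_a\le Cr\zeta$ such that, whenever $u=(\beta-b)'Z$ has $W_\epsilon(u)\le2r$,*

$$\Big|T(b;a)-R(a)-\int au\Big|\le Y_aW_\epsilon(u).$$

*Proof.* Write $u=\sum c_kf_k$ in the Auerbach basis of $\mathcal Z$, so that $|c_k|\le W_\epsilon(u)$. In multi-index notation, the difference equals

$$\sum_{|m|\ge1}\frac{c^m}{m!}R(af^m)+\sum_{|m|\ge2}\frac{c^m}{m!}\int af^m.$$

Lemma 1 gives $E|R(af^m)|\le C(C\zeta)^{|m|}$ and $|\int af^m|\le(C\zeta)^{|m|-1}$. Bound $|c^m|$ by $W_\epsilon(u)(2r)^{|m|-1}$ and sum. □

*Proof of (a).* Put $r=J\zeta^{-1/2}$. We have $Q_{\mathcal V}(\tilde\beta)\le Q_{\mathcal V}(\beta)$ and $EQ_{\mathcal V}(\beta)\le CJ$. If $J^2\zeta$ is small, Markov's inequality and Lemmas 3 and 1(ii) give

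$$W_\epsilon\{(\tilde\beta-\beta)'Z\}\le CJ^2\le r$$

with probability at least $1-\eta/2$. On this event $\beta$ is feasible in Step 2, and $u=(\beta-\hat\beta)'Z$ has $W_\epsilon(u)\le2r$. Lemma 4, applied to the weights of $Q_{\mathcal Z}$, gives

$$W_\epsilon(u)\le\sum_i\Big|\int a_iu\Big|\le2Q_{\mathcal Z}(\beta)+W_\epsilon(u)\sum_iY_{a_i}.$$

Since $r\zeta=(J^2\zeta)^{1/2}$ is small, we have $\sum Y_{a_i}\le1/2$ and $Q_{\mathcal Z}(\beta)\le C$ with probability at least $1-\eta/2$. This proves the upper bound.

For the converse, use the two LGCPs from the proof of Theorem 1 with $\beta=0$ and $\beta=ct$, where $t$ attains $\rho_\epsilon$ and $c$ is small. □

*Proof of (b), upper bound.* By (a) and (10), $W_\epsilon(u)=O_P(1)$ and $\hat\beta-\beta=o_P(1)$, uniformly in $\beta$ and $N$. Fix $\delta$. Each $a^b/(C\rho_\epsilon)$ is $\epsilon$-flat, so Lemma 4 gives, uniformly,

$$\check\beta_j-\beta_j=R\Big\{\sum_b\varphi_b(\beta)a^b\Big\}+o_P(\rho_\epsilon).$$

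Changing $\beta$ by $\delta$ changes $\mathcal E_\lambda$ by a factor $1+O(\delta)$. By convexity and (4), the main term therefore has variance at most $(1+C\delta)V_\beta$. The loss is bounded and Lipschitz, so a diagonal choice of $\delta\to0$ finishes the argument.

*Lower bound.* Fix $\beta$ in the interior of $\Theta$. The norm $\mathcal E_\lambda^{1/2}$ is dual to $I^{1/2}$, where

$$I(u)=\inf\Big\{\int u_0^2/M+\int\lambda u_1^2+\|\mu\|^2/\epsilon^2:\ u=u_0+u_1+\hat\mu\text{ on }D\Big\}.$$

By the Hahn–Banach theorem there is $t$ with $t_j=V_\beta^{1/2}$ and $I(t'Z)=1$. Take a decomposition of $u=t'Z$ with value $1+o(1)$ in which $u-\hat\mu$ is split optimally at each point. Then $|u_0|+|u_1|=|u-\hat\mu|\le C\zeta\to0$ by (10).

Let $G$ be centered Gaussian with spectral measure $\sigma^2|\mu|/\|\mu\|$, where $\sigma^2=\log(1+\epsilon^2)$. If $\mu=0$, take $G=\sigma=0$. Independently, take a uniformly shifted square grid with cell area $q$. Let $\gamma$ be constant on its cells, with independent gamma values of mean one and shape $\tau=q(1+\epsilon^2)/M$. Consider the Cox process driven by $\Lambda=\lambda\gamma e^{G-\sigma^2/2}$. In terms of the covariances of $\gamma$ and $G$,

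$$g-1=C_\gamma e^{C_G}+(e^{C_G}-1),\qquad\int|C_\gamma|=M/(1+\epsilon^2),$$

so the process belongs to $\mathcal G(M,\epsilon)$.

Replace $u_0$ by its cell averages and move the difference into $u_1$. If $q$ is small enough, this changes both by $o(1)$ in $L^2$, for every position of the grid.

At the parameter $\beta+yt$, reveal the grid, $G+y\hat\mu$ and $\gamma e^{yu_0}$ along with $N$. This can only reduce the minimax risk. Under $y=0$, the log likelihood ratio is

$$\Big\{y\xi-\frac{y^2}2\operatorname{Var}\xi\Big\}+\sum_{\rm cells}\tau\{(1-e^{-yu_0})\gamma-yu_0\}+\Big\{y\sum_{x\in N}u_1(x)-\int(e^{yu_1}-1)\Lambda\Big\},$$

where $\xi$ is a Gaussian functional of $G$ with variance $\{1+o(1)\}\|\mu\|^2/\epsilon^2$.

The linear part of the second term is $y\sum\tau u_0(\gamma-1)$. It is independent of $G$, has variance $y^2\int u_0^2/M+o(1)$, and has higher cumulants that tend to zero. Given the fields, the linear part of the third term is a compensated Poisson sum with vanishing jumps and variance $y^2\int u_1^2\Lambda$. The quantities $\sum\tau\gamma u_0^2$ and $\int u_1^2\Lambda$ have variances $O(\zeta^2)$ given the grid, and the cubic remainders are $O_P(\zeta)$.

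The log likelihood ratio is therefore $y\Delta-y^2/2+o_P(1)$, with $\Delta\xrightarrow{d}N(0,1)$. For such experiments, the local asymptotic minimax theorem (Hájek, 1972) bounds the limiting maximum risk for $y$ below by $E\min\{N(0,1)^2,L\}$. Since $V_{\beta+yt}/V_\beta\to1$, letting $L\to\infty$ proves the claim. □

## Appendix C: Proof of Theorem 3

*Proof of (a).* All criteria here are constructed from $W$.

Suppose first that $Z$ takes at most $J$ values. Let $\mathcal V$ consist of all functions of $Z$, and let $\hat\beta$ minimize $Q_{\mathcal V}$. Given $\eta$, choose $\epsilon=\eta/(4J^2)$ and then $M$ such that (3) holds. Lemma 3 with $\epsilon'=1$ shows that $v=e^{(\beta-\hat\beta)'Z}$ has $W(v)\le C$ with probability at least $1-2\eta$.

The function $v$ takes at most $J$ values in a fixed compact subset of $(0,\infty)$. By Newton interpolation, $\log v$ is a polynomial in $v$ of degree less than $J$. Its coefficients are bounded, because divided differences are bounded by derivatives. Lemma 1(i) now gives (8).

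For general covariates, let $\beta^P$ maximize the Poisson likelihood over $\Theta$. We may assume that $\gamma\le1$. The log likelihood divided by $|D_n|$ is strongly concave by (2). Its gradient at $\beta$ is $R(\lambda Z)/|D_n|$, which has variance $O(n^{-\gamma})$. Hence $\beta^P-\beta=O_P(n^{-\gamma/2})$.

Let $\mathcal V_k$ consist of the polynomials in $Z$ of degree at most $k$, and let $\hat\beta$ minimize

$$\sum_{k\ge1}2^{-k}Q_{\mathcal V_k}(b)+\frac{\log n}{\log(1/|b-\beta^P|)}$$

over $b\in\Theta$ with $|b-\beta^P|<1$. At $b=\beta$ this criterion is $O_P(1)$, since $\dim\mathcal V_k\le(k+1)^p$. Choose $L$ so that it is at most $L$ with probability at least $1-\eta$ for large $n$. On that event, $|\hat\beta-\beta|\le2n^{-1/L}$ and $Q_{\mathcal V_k}(\hat\beta)\le2^kL$.

Fix $k\ge2L$. For large $n$, $v$ is within $|D_n|^{-1/2}$ of $\mathcal V_k$. Choosing $\epsilon$ and $M$ as before, Lemma 3 bounds $W(v)$ outside a further event of probability $2\eta$. Finally, $\log v$ differs from its Taylor polynomial of degree $k$ in $v-1$ by a function of $L^2$ norm at most one. Lemma 1(i) again gives (8). □

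*Proof of (b).* Put $d_n=\{r_n/\rho(n)\}^{1/2}$. Choose $t^n$ with $W(t^{n\prime}Z)=d_n$ and $t^n_j=d_n\rho(n)=r_n/d_n$. Pick indices with $n_{k+1}\ge2n_k$ and $d_{n_k}\le2^{-k}$. Let $G_k$ be independent fields given by Lemma 2 for $t^{n_k\prime}Z$ and $\sigma^2=d_{n_k}$, and let $G=\sum G_k$.

Split the covariance of $G$ into the first $k$ terms $C'$ and the remainder $C''$. Then

$$g-1=(e^{C'}-1)+e^{C'}(e^{C''}-1).$$

The first term is bounded with compact support. The second is positive definite and small at zero. Thus $g$ is regular. If $d_n\le n^{-\gamma/2}$, the finite ranges of the $G_k$ give $g(h)-1=O(|h|^{-\gamma/2})$.

Along $n=n_k$, Lemma 2 shows that the laws at $\beta$ and $\beta+t^n$ are $o(1)$ apart, uniformly in $\beta$. Also $t^n\to0$ by (10). For any estimator $\hat\psi$, the function $P_k(\beta)=P_\beta(|\hat\psi-\beta_j|<t^n_j/2)$ therefore satisfies

$$P_k(\beta)+P_k(\beta+t^n)\le1+o(1).$$

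Let $A=\{\beta:P_k(\beta)\to1\}$, which contains every $\beta$ at which the error is $O_P(r_n)$. Integrating over $A\cap(A-t^n)$ and letting $k\to\infty$ gives $2|A|\le|A|$. So $A$ is a null set. □

## Appendix D: Proofs of Theorem 4 and Corollary 1

*Proof of (a).* Write $a=a_n$, scaled to be 1-flat. We have

$$\mathcal B(\Gamma)=\iint k_l(s-t)\Gamma(ds)\Gamma(dt),\qquad k_l(s)=\prod_{i=1}^2(1-|s_i|/l)_+.$$

The kernel $k_l$ is the transform of a probability density $\pi_l$, and $\mathcal B^{1/2}$ is a seminorm. If $\Gamma$ is $a$ times a centered stationary random measure with spectral measure $F$, then

$$E\Gamma(\mathbb R^2)^2=\int|\hat a|^2dF,\qquad E\mathcal B(\Gamma)=\int(|\hat a|^2*\pi_l)\,dF.\tag{11}$$

For a centered variable $X$, put $X(s)=X\circ\theta_s$ and $\Gamma_X=a(s)X(s)ds$. For $\Gamma_X$, both quantities in (11) are at most $EX^2$. This bound takes the place of a mixing rate.

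*Step 1: approximation.* Write $a(dN/\lambda-ds)=\Gamma_\Phi+\Pi$, where $\Gamma_\Phi=a(d\Phi/\bar\lambda-ds)$. For every $\epsilon$, the spectral measure $F$ of $\Phi/\bar\lambda$ is at most $C_\epsilon d\omega+|\nu|$, with $\|\nu\|\le\epsilon^2$.

Let $X_r=\Phi(|s|\le r)/(\bar\lambda\pi r^2)-1$. Formula (11) applies to $\Gamma_\Phi-\Gamma_{X_r}$ with a spectral measure bounded by $4\min(1,r^2|\omega|^2)F$. By (9), the measures $|\hat a_n|^2d\omega$ are tight, and so are their convolutions with $\pi_l$. Both quantities in (11) therefore tend to zero as $r\to0$, uniformly in $n$.

Now approximate $X_r$ in $L^2$. For any $\delta>0$ we obtain a bounded, centered, $\mathcal F(|s|<m_0)$-measurable $X$ for which both quantities for $\Gamma_\Phi-\Gamma_X$ are at most $\delta^2$.

*Step 2: normality for $X$.* Put $S=\Gamma_X(\mathbb R^2)$, $\sigma_n^2=ES^2$ and $X'=X-E\{X\mid\mathcal F(|s|>m)\}$. By the reverse martingale theorem, $\delta_m=\{E(X-X')^2\}^{1/2}\to0$. Limits below are taken as $n\to\infty$ and then $m\to\infty$.

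Let $q=m+m_0$. The variable $X'(s)$ has conditional mean zero given $\{X(t):|t-s|>q\}$. Put $L(s)=\int_{|t-s|\le q}a(t)X(t)dt$. Then $|L(s)|\le\bar a(s)$ for a deterministic $\bar a$ with $\|\bar a\|_2=O(1)$ and $\|\bar a\|_\infty\to0$. Define

$$H=\int a(s)X'(s)L(s)ds=\int_{|h|\le q}\int a(s)a(s+h)X'(s)X(s+h)\,ds\,dh.$$

A trivial tail implies that the covariance of a square-integrable variable with its translates tends to zero. The weights $a(s)a(s+h)$ have $L^1$ norm at most one and tend uniformly to zero. Each inner integral thus has vanishing variance, and $\operatorname{Var}H\to0$ by dominated convergence. Moreover, (11) gives

$$EH=E\{\Gamma_{X'}(\mathbb R^2)S\}=\sigma_n^2+O(\delta_m).$$

Using (11) again, uniformly for bounded $t$,

$$\begin{aligned}E(Se^{itS})&=\int a(s)E[X'(s)\{e^{itS}-e^{it(S-L(s))}\}]ds+O(\delta_m)\\&=itE(He^{itS})+o(1)+O(\delta_m).\end{aligned}$$

The characteristic function $\phi_n$ of $S$ therefore satisfies $\phi_n'(t)=-t\sigma_n^2\phi_n(t)+o(1)$. Hence $\phi_n(t)-e^{-t^2\sigma_n^2/2}\to0$.

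*Step 3: the block variance for $X$.* Put $B=\mathcal B(\Gamma_X)=\int aXY$, where $Y=k_l*(aX)$. Both $Y$ and its partial integrals are bounded by $y_n=O(l^2\|a\|_\infty)\to0$. The Cauchy–Schwarz inequality and (11) give $E|B-\int aX'Y|=O(\delta_m)$.

Split $Y(s)$ into contributions from $|t-s|\le q$ and $|t-s|>q$, and call the latter $Y^\circ(s)$. Since $l\to\infty$,

$$\int aX'Y=H+\int aX'Y^\circ+o(1).$$

Let $B_s$ be $B$ computed after deleting the disc $|t-s|\le q$. Then $|B-B_s|\le3\bar a(s)y_n$. For any $\varphi$ that is 1-Lipschitz and bounded by one,

$$E\Big\{\varphi(B)\int aX'Y^\circ\Big\}=\int a(s)E[X'(s)Y^\circ(s)\{\varphi(B)-\varphi(B_s)\}]ds=O(y_n^2).$$

Thus $E\{(B-\sigma_n^2)\varphi(B)\}\to0$ uniformly in $\varphi$. Taking $\varphi(x)$ to be $x-\sigma_n^2$ truncated to $[-1,1]$ shows that $B-\sigma_n^2=o_P(1)$.

*Step 4: thinning.* Given $\Phi$, the measure $\Pi$ has masses $a(x)\xi_x$, where the $\xi_x$ are independent, centered and bounded, with variances $v(x)$ determined by $\lambda(x)$. Let $b_n$ be the mean of $\sum_{x\in\Phi}a(x)^2v(x)$. By (4), the variance of this sum is at most $C_\epsilon\|a\|_\infty^2+C\epsilon^2$ for every $\epsilon$, with $C$ free of $\epsilon$. It therefore tends to zero, and Lindeberg's theorem gives

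$$E\{e^{it\Pi(\mathbb R^2)}\mid\Phi\}=e^{-t^2b_n/2}+o_P(1).$$

Also,

$$\mathcal B(\Gamma_X+\Pi)=B+2\sum_xa(x)\xi_xY(x)+\sum_xa(x)^2\xi_x^2+\sum_{x\ne x'}k_l(x-x')a(x)a(x')\xi_x\xi_{x'}.$$

Condition on everything except the thinning. The three sums have means $0$, $b_n+o_P(1)$ and $0$. Their expected conditional variances are $O(y_n^2)$, $O(\|a\|_\infty^2)$ and $O(l^2\|a\|_\infty^2)$. So the left side equals $\sigma_n^2+b_n+o_P(1)$.

Finally, $B_n=E\Gamma_\Phi(\mathbb R^2)^2+b_n$. Letting $\delta\to0$ in Step 1 proves both assertions. □

*Proof of (b).* Put $c_k=2^{-k^2-1}$. We construct independent stationary fields $X_k$ with integrable covariances $C_k$. Given $X_1,\ldots,X_{k-1}$, choose $n_k$ so that $A_k=\|\hat a_{n_k}\|_\infty=|\hat a_{n_k}(\omega_k)|$ satisfies

$$c_k^2A_k^2\ge k\Big(1+\sum_{i<k}\|C_i\|_1\Big).$$

Take a homogeneous Poisson process with independent uniform phases $U_y$. Set $X_k(s)=\cos\{\omega_k'(s-y)+U_y\}$, where $y$ is the point nearest to $s$. Then $|C_k(h)|$ is at most the probability that $0$ and $h$ share a nearest point, which is integrable in $h$. If the intensity is low enough, all of $D_{n_k}$ shares a nearest point with probability close to one. We can thus arrange that $\int a_{n_k}X_k$ is within $L^2$ distance one of $A_k\cos U$, with $U$ uniform.

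Let $\Phi$ be the Cox process driven by $\bar\lambda(1+\sum c_kX_k)$. It has a trivial tail, and $g=1+\sum c_k^2C_k$ is regular. The variance of $R(a_{n_k})-c_k\int a_{n_k}X_k$ is

$$O\Big(1+\sum_{i<k}\|C_i\|_1+A_k^2\sum_{i>k}c_i^2\Big)=o(c_k^2A_k^2).$$

Hence $R(a_{n_k})/(c_kA_k)-\cos U\to0$ in $L^2$. □

*Proof of Corollary 1.* Write $(\beta-\hat\beta)'Z=t_0+u$, where $t_0=o_P(1)$ is the intercept error, and put $v=e^{t_0+u}$. Then $W(u)=O_P(1)$, $\|u\|_\infty=O_P(1/w_n)$ and $W(u^2)=o_P(1)$. Lemma 1(i) gives $W(v-1-t_0-u)=o_P(1)$.

Consider the random seminorm

$$\|f\|_\sharp=|R(f)|+\mathcal B\{f(dN/\lambda-ds)\}^{1/2}.$$

By (4) and (11), $E\|f\|_\sharp\le2\mathcal E_\lambda(f)^{1/2}$ for every pair $(M,\epsilon)$ satisfying (3). Expand $e^u$ as in Lemma 4, in an Auerbach basis $(f_k)$ of the span of $Z_1,\ldots,Z_p$. Uniformly in $m\ne0$, we have $\|af^m\|_2\to0$ and $\|\widehat{af^m}\|_\infty=O(1)$. Regularity then gives $E\|af^m\|_\sharp\to0$ uniformly, and so $\|a(v-1)\|_\sharp=o_P(1)$. By (6),

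$$T(\hat\beta;a)=R(a)+(\beta_j-\hat\beta_j)/r_n+o_P(1).$$

Estimating $\lambda$ changes $\hat B_n^{1/2}$ by at most $\|a(v-1)\|_\sharp+\mathcal B\{a(v-1)ds\}^{1/2}$. The last term is $O_P(|t_0|\,\|\hat a\|_\infty+l\|u\|_\infty)=o_P(1)$. The result follows from Theorem 4(a). □

## Appendix E: Proof of Proposition 1

For (a), multiply $f$ by a smooth cutoff that equals one on the unit square. The product has an integrable transform, whose $L^1$ norm is unchanged by dilation.

For the lower bounds, fix a nonzero smooth $\chi\ge0$ supported in the open unit square. Let $\chi_n=\chi(\cdot/n)$, $F=\widehat{\chi_nz}$ and $A=\{1\le|\omega|\le2\}$. Define

$$m_n=\int_A|F|,\qquad b(s)=\int_A\frac{\overline{F(\omega)}}{|F(\omega)|}e^{i\omega's}d\omega.$$

The function $b$ is real, and a fixed multiple of $b\chi_n$ is 1-flat. Since $\int b\chi_nz=m_n$, we have $W(z)\ge cm_n$.

(b) We may ignore the scaling, which does not depend on $n$. The spectral representation of $f$ gives, for any nonzero smooth cutoff $\chi$,

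$$E|\widehat{\chi f}(\omega)|^2=c\int|\hat\chi(\omega+\eta)-\hat\chi(\omega)|^2|\eta|^{-2-2H}d\eta.$$

This is bounded, and it has exact order $|\omega|^{-2-2H}$ at infinity. Take the cutoff equal to one on the unit square, rescale, and split the transform at $|\omega|=1$. The $L^1$ norm of the inner part and the $L^2$ norm of the outer part both have mean $O(n^{1-H})$. This bounds $W(z)$ above.

On $A$, the variable $F(\omega)$ is Gaussian with root mean square of order $n^{1-H}$. Hence $P\{|F(\omega)|\le\delta n^{1-H}\}\le C\delta$. Markov's inequality, applied to the area of the set of such $\omega$, gives $m_n\ge c\delta n^{1-H}$ with probability at least $1-C\delta$.

(c) Clearly $W(z)\le\|z\|_2\le n$. On $A$ we have $E|F|^2\asymp n^2$ and $E|F|^4=O(n^4)$, so $Em_n\ge cn$ by Hölder's inequality. By Plancherel's identity, $m_n$ is a convex, $C$-Lipschitz function of the pixel values. Such a function of independent bounded variables has bounded variance (Boucheron *et al.*, 2013, Theorem 3.17). The Borel–Cantelli lemma gives $\liminf m_n/n>0$ almost surely.

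To make the weights diffuse, we use a standard cutoff (Rudin, 1962, Section 2.6). The function $b$ is uniformly Lipschitz and bounded in $L^2$, so $\{|b|>\delta\}$ is covered by $L=L(\delta)$ unit discs. Let $P$ be the union of the discs of radius two around their centers, the negatives of their centers, and the origin. Its $k$-fold sumset $P_k$ has area at most $4\pi k^2(2k+1)^L$. Hence $|P_{k+1}|\le2|P_k|$ for some $k\le k(\delta)$.

Let $\psi$ be $1_{P_{k+1}}*1_{P_k}/|P_k|$ convolved with a fixed smooth density on the unit disc. Then $0\le\psi\le1$, $\psi=1$ where $|b|>\delta$, and $\int\psi\le C(\delta)$. Also, $\psi$ is uniformly Lipschitz and is the transform of a measure of norm at most $\sqrt2$.

The weight $a=b\chi_n(1-\psi)$ therefore has $\|a\|_2$, $\|\nabla a\|_2$ and $\|\hat a\|_\infty$ bounded independently of $\delta$ and $n$. It satisfies $\|a\|_\infty\le C\delta$ and $\int az\ge m_n-C(\delta)$. Subtract $(\int a)\chi_n/\int\chi_n$, and let $\delta\to0$ slowly. □
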